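# Limit Laws for Sequential Monte Carlo With Multiple Proposals and Control Variates: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

Li, Chen, and Tan (2016) proved a central limit theorem for likelihood-based mixture sequential Monte Carlo under recursive moment conditions on the weights and the target function. This article removes those conditions and determines what happens when the theorem fails. The horizon and the number of proposals are fixed, the initial particles are independent, and resampling is multinomial. The control variates must have finite variance, which is automatic when all mixture proportions are positive. For every integrable target function, the estimator is root-$N$ consistent if and only if the variance formula of Li, Chen, and Tan is finite, and it is then asymptotically normal. When the formula is infinite, the estimator has the same limit laws as an average over independent branching families, and the control variates have no first-order effect. Whenever a nondegenerate normal limit exists, at any rate, a studentized error computed from one run is asymptotically standard normal.

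KEY WORDS: Branching process; Central limit theorem; Infinite variance; Particle filter; Stable law; Variance estimation.

## 1. INTRODUCTION

Sequential Monte Carlo (SMC) approximates the posterior distribution of the hidden states of a dynamic system by $N$ weighted particles. Its accuracy is usually described by a central limit theorem (CLT). Basic results are due to Del Moral and Guionnet (1999), Chopin (2004), Künsch (2005), Douc and Moulines (2008), and Chan and Lai (2013). Li, Chen, and Tan (2016), hereafter LCT, introduced likelihood-based mixture SMC (LM-SMC), which combines several proposals through the likelihood weights of Tan (2004). Their Theorem 2 is a CLT in which control variates reduce every term of the asymptotic variance.

Three questions remain. First, these theorems give only sufficient conditions. Those of LCT require the weights to have finite variance at every step, which can fail while the asymptotic variance is finite. Second, the theorems do not describe the error when that variance is infinite. Heavy-tailed weights are a practical concern (Koopman, Shephard, and Creal 2009; Tan, Walker, and Everitt 2026), and one purpose of using several proposals is to guard against them. Third, confidence intervals require a variance estimator that accounts for the control variates.

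This article answers these questions for a fixed horizon and a fixed number of proposals, with multinomial resampling, independent initial particles, and square-integrable control variates. The main tool is a coupling of LM-SMC with independent Poisson branching families. It is accurate on the scale of the error itself, with no moment condition on the weights. It yields a necessary and sufficient condition for the CLT, the limit laws when the condition fails, and confidence intervals in every nondegenerate normal case. With one proposal, the results apply to the bootstrap and auxiliary particle filters. To our knowledge, the necessity statement and the infinite-variance limits are new for those filters as well.

Several ideas come from earlier work. Chan and Lai (2013), the closest antecedent, group particles by their first ancestor to study the CLT and estimate its variance; see also Lee and Whiteley (2018). Branching filters were studied by Crisan, Del Moral, and Lyons (1999), Kouritzin (2017), and Cąkała, Miasojedow, and Niemiro (2021). Coupling through a common Poisson process is a standard device (Brémaud and Massoulié 1996). For independent samples with finite variance, Portier and Segers (2019) characterized asymptotic normality of the regression estimator under a leverage condition.

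Section 2 reviews the algorithm and its CLT. Section 3 states the results, and Section 4 works out two examples. All proofs are in the Appendix.

## 2. OVERVIEW OF RELATED BACKGROUND

### 2.1 Likelihood-Based Mixture SMC

Fix the horizon $n$ and the observations. Let $\pi_t^*$ be the posterior density of $x_{0:t}$ given $y_{1:t}$, and let $\pi_0$ be the initial density. The goal is to estimate $\mu_n=\int h\,\pi_n^*$. For $1\le t<n$, let $\tilde\pi_t^*$ be the probability density proportional to $\eta\pi_t^*$, where $\eta>0$ is the auxiliary function. Put $\tilde\pi_0^*=\pi_0$ and $\tilde\pi_n^*=\pi_n^*$.

At time $t$ there are $p$ proposal densities $q_k(x_t\mid x_{0:t-1})$. Write $q_\alpha=\sum_k\alpha_kq_k$ and $g=(q_1-q_2,\dots,q_1-q_p)^T$. Some proportions $\alpha_k$ may be zero. As usual, $q_\alpha$ must be positive wherever some $q_k$, or the product of the transition density and the likelihood, is positive. Define

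$$
P_t(dx_{0:t})=\tilde\pi_{t-1}^*q_\alpha\,dx_{0:t},\qquad
\omega_t=\frac{\tilde\pi_t^*}{\tilde\pi_{t-1}^*q_\alpha}.
$$

We write $P\varphi$ for the integral of $\varphi$ with respect to $P$. Thus $P_t\omega_t=1$.

*LM-SMC.* For $t=1,\dots,n$:

1. **Propagation.** Split the $N$ current paths at random into groups of sizes $N_1,\dots,N_p$. Extend each path in group $k$ by a draw from $q_k$, giving $x_{0:t}^{(1)},\dots,x_{0:t}^{(N)}$.
2. **Weighting.** Let $\hat\zeta_t$ maximize $\sum_j\log\{(q_\alpha+\zeta^Tg)(x_{0:t}^{(j)})\}$ over those $\zeta$ that make every argument positive. Put $w_t^{(j)}=\{q_\alpha/(q_\alpha+\hat\zeta_t^Tg)\}(x_{0:t}^{(j)})$.
3. **Resampling.** If $t<n$, draw $N$ paths independently with probabilities proportional to $w_t^{(j)}\omega_t(x_{0:t}^{(j)})$.

With $S_t\varphi=\sum_jw_t^{(j)}\varphi(x_{0:t}^{(j)})$, the estimator is

$$
\hat\mu_n=S_n(\omega_nh)/S_n\omega_n .
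$$

If no maximizer exists, take $\hat\zeta_t=0$. If all weights vanish, stop and report zero. Lemma A.2 shows that both events have probability tending to zero, and they are ignored below.

### 2.2 The Existing Central Limit Theorem

For $t\ge2$, define

$$
Q_t\varphi(x_{0:t-1})=\omega_{t-1}(x_{0:t-1})\int\varphi(x_{0:t})\,q_\alpha(x_t\mid x_{0:t-1})\,dx_t,
$$

so that $P_{t-1}Q_t=P_t$. For $h\in L^1(\pi_n^*)$, let $f_n=\omega_n(h-\mu_n)$ and $f_{t-1}=Q_tf_t$. Explicitly,

$$
f_t=\frac{\pi_n^*(x_{0:t})\{E(h\mid x_{0:t},y_{1:n})-\mu_n\}}{\tilde\pi_{t-1}^*q_\alpha},\qquad P_tf_t=0.
$$

Set

$$
\sigma_n^2=\sum_{t=1}^n\inf_\beta P_t\big(f_t-\beta^Tg/q_\alpha\big)^2\in[0,\infty]. \tag{1}
$$

When finite, this is formula (10) of LCT. Their Theorem 2 gives $\sqrt N(\hat\mu_n-\mu_n)\Rightarrow N(0,\sigma_n^2)$ under three kinds of assumptions:

- the weights have finite second moments;
- $h$ belongs to a class defined by recursive conditional moment bounds;
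- $g/q_\alpha$ has a nonsingular covariance matrix, third moments, and a further weighted second moment.

Each term of (1) is an importance sampling variance (Johansen and Doucet 2008), which suggests that the steps contribute independent errors. Section 4.2 shows that this can be false when (1) is infinite.

## 3. BRANCHING APPROXIMATION AND LIMIT LAWS

### 3.1 The Branching Families

A *family* starts in generation 1 with one founder, whose path $x_{0:1}$ has law $P_1$. An individual of generation $t-1$ with path $x$ has a Poisson number of children with mean $\omega_{t-1}(x)$. Each child extends $x$ by an independent draw from $q_\alpha$. Individuals do not interact.

Let $Y$ be the sum of $f_n$ over generation $n$ of one family. Then $E|Y|\le P_n|f_n|<\infty$ and $EY=0$. Its characteristic function is given by the recursion

$$
u_n=e^{i\theta f_n},\qquad u_{t-1}=\exp\{Q_t(u_t-1)\},\qquad Ee^{i\theta Y}=P_1u_1. \tag{2}
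$$

Now take a Poisson number of independent families, with mean $N$. Let $B_t\varphi$ be the sum of $\varphi$ over generation $t$ of all these families. Then $EB_t\varphi=NP_t\varphi$.

### 3.2 Theoretical Results

We use the following conditions.

(D1) The initial particles are independent draws from $\pi_0$.

(D2) The group sizes are chosen independently of the particles and across time. They satisfy $N_k=N\alpha_k+O_P(\sqrt N)$, with $N_k=0$ if $\alpha_k=0$.

(D3) The coordinates of $g/q_\alpha$ belong to $L^2(P_t)$ for each $t\le n$.

Condition (D2) covers both stratified allocation, as in LCT, and independent sampling from $q_\alpha$. Condition (D3) holds automatically if every $\alpha_k$ is positive, because $g/q_\alpha$ is then bounded.

Let $\gamma_t$ be a vector whose coordinates form an orthonormal basis, in $L^2(P_t)$, of the span of the coordinates of $g/q_\alpha$. It may be empty. Then $P_t\gamma_t=0$ and $Q_t\gamma_t=0$. A sequence of random variables is called *tight* if it is bounded in probability.

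**Theorem 1.** Assume (D1)–(D3). For each $N$, LM-SMC and the branching families can be constructed on one probability space so that the following holds.

Let $t\le n$, and let $\varphi_N$ be any functions with $\sqrt N\varphi_N\to\psi$ in $L^1(P_t)$. Then $S_t\varphi_N$ is tight if and only if $B_t\varphi_N$ is tight. In that case the functions $\psi_t=\psi$ and $\psi_{s-1}=Q_s\psi_s$ satisfy $P_s\psi_s^2<\infty$ for $1\le s\le t$, and

$$
S_t\varphi_N=B_t\varphi_N-\frac1{\sqrt N}\sum_{s=1}^tP_s(\psi_s\gamma_s)^TB_s\gamma_s+o_P(1). \tag{3}
$$

The same statements hold along any subsequence of $N$.

The hypothesis on $\varphi_N$ imposes no higher moments. It holds for $\varphi_N=f_n/a_N$ whenever $h$ is integrable and $\sqrt N/a_N$ has a finite limit.

**Theorem 2.** Assume (D1)–(D3), and let $h\in L^1(\pi_n^*)$. Then $\hat\mu_n\to\mu_n$ in probability, and the following hold.

(a) These three statements are equivalent:

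- $\sigma_n^2<\infty$;
- $\sqrt N(\hat\mu_n-\mu_n)$ is tight along some subsequence;
- $\sqrt N(\hat\mu_n-\mu_n)$ converges in distribution to a possibly degenerate normal law.

When they hold, the limit is $N(0,\sigma_n^2)$.

(b) Suppose $\sigma_n^2=\infty$, and let $Y_1,Y_2,\dots$ be independent copies of $Y$. For any constants $a_N>0$ and any probability law $\mathcal L$,

$$
\frac{N(\hat\mu_n-\mu_n)}{a_N}\Rightarrow\mathcal L
\quad\text{if and only if}\quad
\frac{Y_1+\dots+Y_N}{a_N}\Rightarrow\mathcal L. \tag{4}
$$

This also holds along subsequences. Every nondegenerate limit along the full sequence is stable, with index in $[1,2]$. A nondegenerate normal limit exists for some $a_N$ if and only if $y\mapsto E(Y^2\mathbf 1_{\{|Y|\le y\}})$ is slowly varying at infinity.

*Remark 1.* Under independent initialization, part (a) contains Theorem 2 of LCT. Of their moment assumptions on the weights and control variates, only (D3) is retained.

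*Remark 2.* The law of $Y$ depends on the proposals only through $q_\alpha$. Thus, when $\sigma_n^2=\infty$, square-integrable control variates change neither the rate nor the limit. Under (D3), a protective proposal cannot repair an infinite variance unless it is sampled from.

*Remark 3.* The results cover any fixed resampling schedule. Treat the states drawn between two resampling times as one state, and impose the conditions on these blocks.

When extreme values of $f_t$ arise from the new draw at time $t$, the limit has an additive form like (1).

**Corollary 1.** Assume the conditions of Theorem 2, and let $1<r<2$. Write $\Pr_t$ for probability under $q_\alpha(\cdot\mid x_{0:t-1})$. Suppose that, for each $t$,

$$
y^r\Pr\nolimits_t(\pm f_t>y)\to c_t^\pm(x_{0:t-1})\quad\text{as }y\to\infty,
$$

and that $\sup_{y>0}y^r\Pr_t(|f_t|>y)$ is integrable under $\tilde\pi_{t-1}^*$. Put $c^\pm=\sum_t\int c_t^\pm\tilde\pi_{t-1}^*$. Then $N^{1-1/r}(\hat\mu_n-\mu_n)$ converges to the centered stable law whose Lévy measure gives mass $c^+y^{-r}$ to $(y,\infty)$ and $c^-y^{-r}$ to $(-\infty,-y)$.

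### 3.3 Confidence Intervals From One Run

Let $J_t(i)$ index the particles at time $t$ that descend from particle $i$ at time 1. Let $\bar v^{(j)}=w_n^{(j)}\omega_n(x_{0:n}^{(j)})/S_n\omega_n$ be the normalized final weights. Define

$$
\hat Y_i=N\sum_{j\in J_n(i)}\bar v^{(j)}\{h(x_{0:n}^{(j)})-\hat\mu_n\},\qquad
\hat G_{it}=\sum_{j\in J_t(i)}w_t^{(j)}\frac{g}{q_\alpha}(x_{0:t}^{(j)}).
$$

Let $R_N$ be the residual sum of squares from regressing $\hat Y_i$ on $(\hat G_{i1},\dots,\hat G_{in})$, $i=1,\dots,N$, without an intercept.

**Theorem 3.** Assume the conditions of Theorem 2. If $\sigma_n^2<\infty$, then $R_N/N\to\sigma_n^2$ in probability. If $N(\hat\mu_n-\mu_n)/a_N\Rightarrow N(0,1)$ for some constants $a_N>0$, then $R_N/a_N^2\to1$ in probability, and hence

$$
N(\hat\mu_n-\mu_n)/\sqrt{R_N}\Rightarrow N(0,1).
$$

The user therefore need not know the rate of convergence. Without the regression, $\sum_i\hat Y_i^2/N$ is the ancestral estimator of Chan and Lai (2013). When $\sigma_n^2<\infty$, the proof shows that it converges to $\sum_tP_tf_t^2$, which misses the gain from the control variates.

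## 4. EXAMPLES

### 4.1 A Gaussian Model With Light-Tailed Proposals

Let $x_1\sim N(0,1)$, $x_2=x_1+e_1$, and $y_2=x_2+e_2$, with independent standard normal noises. Let $y_1$ be uninformative. Take $n=2$, $y_2=0$, $h=x_2$, and $\eta=1$. At time 1, use centered normal proposals with positive proportions and largest variance $s^2$. At time 2, use the transition density.

The function $f_2$ is bounded. Given $y_2$, the state $x_1$ has law $N(0,2/3)$, and $E(x_2\mid x_1,y_2)=x_1/2$. Thus $f_1$ is odd, with

$$
f_1(x)\sim c\,x\exp\left\{\left(\frac1{2s^2}-\frac34\right)x^2\right\}\quad\text{as }|x|\to\infty.
$$

For $s^2\le1/3$, it follows that $P_1(|f_1|>y)\sim c'y^{-r}(\log y)^{(r-1)/2}$, where $r=2/(2-3s^2)$. Also, $Y-f_1$ has finite variance. Theorem 2 gives three regimes.

| Largest proposal variance | Order of the error | Limit |
|---|---|---|
| $s^2>1/3$ | $N^{-1/2}$ | Normal |
| $s^2=1/3$ | $N^{-1/2}(\log N)^{3/4}$ | Normal |
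| $s^2<1/3$ | $N^{1/r-1}(\log N)^{(r-1)/(2r)}$ | Symmetric stable, index $r$ |

The weight $\omega_1$ has finite variance only when $s^2>1/2$, so the theorem of LCT is confined to that range. The CLT and the intervals of Theorem 3 hold at the usual rate for all $s^2>1/3$. The intervals remain valid at $s^2=1/3$.

### 4.2 Errors That Persist Through Resampling

Take $p=1$ and $\omega_t\equiv1$, so that particles are drawn from the state equation and the observations are uninformative. Let $h=h(x_1)$ be symmetrically distributed, with $P_1(|h|>y)\sim y^{-r}$ and $1<r<2$.

Here $Y=hZ$, where $Z$ is independent of $h$ and is the size of generation $n$ of a critical Poisson family. We have $EZ=1$ and $EZ^2=n$. By Breiman's (1965) lemma, $P(|Y|>y)\sim E(Z^r)y^{-r}$. Hence $N^{1-1/r}\hat\mu_n$ has a symmetric stable limit with tail constant $E(Z^r)$.

Every $f_t$ equals $h$, so adding $n$ independent importance sampling errors would give the constant $n$. But Hölder's inequality gives $E(Z^r)\le n^{r-1}<n$ for $n\ge2$. The same extreme particle contributes at several steps, and the branching structure in (4) cannot be dropped.

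Theorem 1 also covers rare events. In the same model, let $h_N=\mathbf 1_{\{x_1\in A_N\}}$ with $NP_1h_N\to\theta\in(0,\infty)$. Taking $\varphi_N=h_N-P_1h_N$ shows that $N\hat\mu_n$ converges in distribution to the sum of a Poisson$(\theta)$ number of independent copies of $Z$.

## 5. SUMMARY

Under (D1)–(D3), finiteness of the variance formula is necessary and sufficient for the root-$N$ CLT of LM-SMC. When the formula is infinite, the limit problem reduces to a sum of independent variables with characteristic function (2). A regression over families gives valid confidence intervals in every nondegenerate normal case. Growing horizons, growing numbers of proposals, other resampling schemes, and control variates of infinite variance are not treated here.

## APPENDIX A: PROOF OF RESULTS

We first construct the coupling. We then compare the two systems on nonnegative functions, and finally on signed functions by induction on time. Write $\tau(u)=\max\{-1,\min(u,1)\}$. Conditional Markov and Chebyshev inequalities are used without further comment.

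**The coupling.** Construct a tree whose generation 0 is a single root. For each $k$ with $\alpha_k>0$, an individual of generation $t-1$ with path $x$ has children of type $k$ at ages given by a Poisson process on $(0,\infty)$ of rate $\alpha_k\omega_{t-1}(x)$. Each such child extends $x$ by a draw from $q_k$. For the root, put $\omega_0=N$, draw the children's paths from $\pi_0q_k$, and set $Q_1\varphi=NP_1\varphi$. These choices are made independently, and the group sizes are independent of the tree. By induction using $P_{t-1}Q_t=P_t$, almost surely no individual has its path in a given $P_t$-null set.

Regard $B_t$ and $S_t$ as measures on the individuals of generation $t$. Both $B_0$ and $S_0$ are the unit mass at the root. Let $\mathcal F_t$ be generated by the tree and the group sizes through generation $t$.

The measure $B_t$ counts children born by age 1 to individuals counted by $B_{t-1}$. This is the population of Section 3.1.

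To construct LM-SMC, put $\kappa_{t-1}=S_{t-1}\omega_{t-1}/N$. A child born at age $s$ to a particle of weight $w$ receives *arrival time* $s\kappa_{t-1}/w$. Given $\mathcal F_{t-1}$, arrivals of type $k$ form a Poisson process of rate $N\alpha_k$. They have independent marks: a parent chosen with probability proportional to $w\omega_{t-1}$, followed by a draw from $q_k$. Keeping the first $N_k$ arrivals of each type therefore performs exactly the resampling and propagation steps.

Let $U_t$ count the particles kept, without weights. The weighting step produces $S_t$. Let $\Pi_t$ count all arrivals by time 1, and let $M_k$ be the number of these having type $k$. The path of a type-$k$ arrival has law $P_{t,k}^N$, where

$$
P_{t,k}^N\varphi=P_t^N(\varphi q_k/q_\alpha),\qquad
P_t^N=\frac{S_{t-1}Q_t}{N\kappa_{t-1}}.
$$

Let $\Delta_{t-1}=|\kappa_{t-1}^{-1}S_{t-1}-B_{t-1}|$ be the total variation measure on generation $t-1$. The construction has two properties.

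(P1) Given $\mathcal F_{t-1}$, the processes $\Pi_t$ and $B_t$ are Poisson, with path intensities $NP_t^N$ and $B_{t-1}Q_t$. Their difference is a difference of two independent Poisson processes whose intensities add to $\Delta_{t-1}Q_t$.

(P2) Within type $k$, $U_t$ differs from $\Pi_t$ by adding or removing $|N_k-M_k|=O_P(\sqrt N)$ points. Given $\mathcal F_{t-1}$, the sizes, and the arrival times, their paths are independent with law $P_{t,k}^N\le P_t^N/\alpha_k$.

**Lemma A.1.** Suppose that, given some $\sigma$-field, $\Lambda_N$ is a Poisson process with finite intensity $\nu_N$. If $\Lambda_N\varphi_N$ is tight, then so are $\nu_N(\varphi_N^2\wedge1)$, $\nu_N\tau(\varphi_N)$, and $\Lambda_N\varphi_N^2$.

*Proof.* We use this consequence of the convergence criterion for infinitely divisible laws (Sato 1999, Theorem 8.7) and Prokhorov's theorem. Over a tight set of compound Poisson laws with Lévy measures $\nu$, the quantities $\int(u^2\wedge1)\,d\nu$ and $|\int\tau\,d\nu|$ are bounded, and $\nu(|u|>M)\to0$ uniformly as $M\to\infty$.

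Given $\epsilon>0$, choose $L_i$ with $\sup_NP(|\Lambda_N\varphi_N|>L_i)\le\epsilon4^{-i}$ for $i\ge1$. With probability at least $1-\epsilon$, the conditional law of $\Lambda_N\varphi_N$ gives mass at most $2^{-i}$ to $\{|u|>L_i\}$ for every $i$. It then belongs to a fixed tight set, which proves the first two claims. For the third, when $M\ge1$, the conditional probability that $\Lambda_N\varphi_N^2>L$ is at most

$$
\nu_N(|\varphi_N|>M)+M^2\nu_N(\varphi_N^2\wedge1)/L.
$$

Choose $M$ and then $L$ large. □

**Lemma A.2.** For every $1\le t\le n$, the following hold.

(a) Let $\chi_N\ge0$. If one of $S_t\chi_N$, $U_t\chi_N$, $\Pi_t\chi_N$, and $B_t\chi_N$ is tight, then all are tight. In that case $|A-A'|\chi_N=o_P(1)$ for any two of these four measures $A,A'$.

(b) If $\varphi_N\to\varphi$ in $L^1(P_t)$, then $N^{-1}B_t\varphi_N$, $N^{-1}U_t\varphi_N$, $N^{-1}S_t\varphi_N$, and $P_t^N\varphi_N$ converge in probability to $P_t\varphi$. In particular, $\kappa_t\to1$ in probability.

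(c) With probability tending to one, the maximizer exists, $S_t\gamma_t=0$, and $w_t^{(j)}=1/\{1+\lambda_t^T\gamma_t(x_{0:t}^{(j)})\}$. Moreover,

$$
\lambda_t=N^{-1}U_t\gamma_t+o_P(N^{-1/2})=O_P(N^{-1/2}),\qquad
\max_j|w_t^{(j)}-1|=o_P(1).
$$

*Proof.* We use induction, starting from $S_0=B_0$ and $\kappa_0=1$. The inductive hypothesis gives $\kappa_{t-1}\to1$ and the assertion about $P_t^N$ in (b), since $Q_t$ is an $L^1$ contraction for $t\ge2$ and $P_1^N=P_1$.

First prove (a) without $S_t$. Put $\chi_N'=Q_t(\chi_N\wedge1)$. Since $1-e^{-u}\ge(u\wedge1)/2$,

$$
E(e^{-B_t\chi_N}\mid\mathcal F_{t-1})\le\exp(-B_{t-1}\chi_N'/2).
$$

Thus tightness of $B_t\chi_N$ implies tightness of $B_{t-1}\chi_N'$. The same argument for $\Pi_t$ gives tightness of $S_{t-1}\chi_N'$. For $U_t$, condition also on the sizes. When all $N_k\ge N\alpha_k/2$, the corresponding bound is $\exp\{-NP_t^N(\chi_N\wedge1)/4\}$, with the same conclusion.

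In each case, the inductive hypothesis gives

$$
\Delta_{t-1}\chi_N'=o_P(1),\qquad NP_t^N(\chi_N\wedge1)=O_P(1).
$$

By (P1) and (P2), both $|\Pi_t-B_t|(\chi_N\wedge1)$ and $|U_t-\Pi_t|(\chi_N\wedge1)$ are $o_P(1)$. These measures are integer valued, so the truncation has no effect when the integrals are below one. This proves (a) for the three counting measures.

The assertion for $B_t$ in (b) follows from the law of large numbers for independent families and the identity $EB_t|\varphi_N-\varphi|=NP_t|\varphi_N-\varphi|$. Applying (a) to $|\varphi_N|/N$ gives the assertion for $U_t$.

In particular, $N^{-1}U_t(\gamma_t\gamma_t^T)\to I$. Since $NP_t(|\gamma_t|>\epsilon\sqrt N)\to0$, part (a) also gives $\max_j|\gamma_t(x_{0:t}^{(j)})|=o_P(\sqrt N)$. Next, $\Pi_t\gamma_t$ has conditional mean zero and conditional second moment $NP_t^N|\gamma_t|^2=O_P(N)$. Together with (P2), this gives $U_t\gamma_t=O_P(\sqrt N)$.

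The standard empirical likelihood expansion (Owen 2001, chap. 11) now applies. Uniformly on each ball $|\lambda|\le C/\sqrt N$,

$$
U_t\log(1+\lambda^T\gamma_t)=\lambda^TU_t\gamma_t-N|\lambda|^2/2+o_P(1).
$$

Concavity gives the existence and expansion of $\lambda_t$, and hence the bound on the weights. The score equation is $S_t\gamma_t=0$. Finally, $\max_j|w_t^{(j)}-1|=o_P(1)$ extends (a) and (b) to $S_t$. □

**Lemma A.3.** Suppose $\sqrt N\varphi_N\to\psi$ in $L^1(P_t)$.

(a) We have

$$
U_t\varphi_N-\Pi_t\varphi_N
=\sum_{k:\alpha_k>0}\frac{N_k-M_k}{\sqrt N}P_t(\psi q_k/q_\alpha)+o_P(1)=O_P(1).
$$

(b) If $U_t\varphi_N^2$ is tight, then $P_t\psi^2<\infty$ and

$$
S_t\varphi_N=U_t\varphi_N-N^{-1/2}P_t(\psi\gamma_t)^TU_t\gamma_t+o_P(1).
$$

(c) If $S_t\varphi_N$ is tight, then so are $U_t\varphi_N^2$, $U_t\varphi_N$, and $\Pi_t\varphi_N$.

*Proof.* (a) Let $\psi^M=M\tau(\psi/M)$. By (P2), replacing $\sqrt N\varphi_N$ by $\psi^M$ causes an error of conditional mean absolute value at most $O_P(1)P_t^N|\sqrt N\varphi_N-\psi^M|$. The first factor does not depend on $M$, and the second converges to $P_t|\psi-\psi^M|$. For $\psi^M/\sqrt N$, the conditional variance is $O_P(M^2/\sqrt N)$, and Lemma A.2(b) identifies the mean. Let $M\to\infty$.

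(b) For every $M$,

$$
U_t\varphi_N^2\ge N^{-1}U_t(N\varphi_N^2\wedge M)\to P_t(\psi^2\wedge M)
$$

in probability. Tightness therefore implies $P_t\psi^2<\infty$.

The identity $w-1=-w\lambda_t^T\gamma_t$ gives

$$
S_t\varphi_N-U_t\varphi_N=-\lambda_t^TS_t(\gamma_t\varphi_N). \tag{A.1}
$$

Split the last sum at $|\gamma_t|=L$. Lemma A.2 and the Cauchy–Schwarz inequality yield

$$
\left|N^{-1/2}S_t(\gamma_t\varphi_N)-P_t(\gamma_t\psi\mathbf 1_{\{|\gamma_t|\le L\}})\right|
\le o_P(1)+\rho_{N,L}(U_t\varphi_N^2)^{1/2}, \tag{A.2}
$$

where $\rho_{N,L}^2\to P_t(|\gamma_t|^2\mathbf 1_{\{|\gamma_t|>L\}})$ in probability. Let $N\to\infty$ and then $L\to\infty$, and use the expansion of $\lambda_t$.

(c) Neither (A.1) nor (A.2) uses tightness of $U_t\varphi_N^2$. For each fixed $L$, they give

$$
|S_t\varphi_N-U_t\varphi_N|\le O_P(1)+e_{N,L}(U_t\varphi_N^2)^{1/2}, \tag{A.3}
$$

where $e_{N,L}=\sqrt N|\lambda_t|\rho_{N,L}$ is tight and $\lim_{L\to\infty}\limsup_NP(e_{N,L}>\epsilon)=0$ for every $\epsilon>0$.

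Given $\mathcal F_{t-1}$ and the sizes, the particles $X_1,\dots,X_N$ are independent. Take a conditionally independent copy $X_1',\dots,X_N'$, with its own likelihood weights, and denote its quantities by primes. Put

$$
A=\sum_j\{\varphi_N(X_j)-\varphi_N(X_j')\},\qquad
D^2=\sum_j\{\varphi_N(X_j)-\varphi_N(X_j')\}^2.
$$

The conditional mean of $\sum_j|\varphi_N(X_j)\varphi_N(X_j')|$ is $\sum_kN_k(P_{t,k}^N|\varphi_N|)^2=O_P(1)$. Consequently,

$$
U_t\varphi_N^2+U_t'\varphi_N^2=D^2+O_P(1).
$$

Both weighted sums are tight, so (A.3) gives $|A|\le H_{N,L}+(e_{N,L}+e_{N,L}')D$, with $H_{N,L}$ tight for each $L$.

Independently swapping each pair $(X_j,X_j')$ with probability $1/2$ preserves the joint law and $D$, and makes $A$ a sum with independent random signs. Such a sum has conditional second moment $D^2$ and fourth moment at most $3D^4$. The Paley–Zygmund inequality gives

$$
P(|A|\ge D/2\mid D)\ge3/16. \tag{A.4}
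$$

Therefore, for every $M>0$,

$$
\tfrac3{16}P(D>M)\le P(e_{N,L}+e_{N,L}'>1/4)+P(H_{N,L}>M/4).
$$

Taking $L$ and then $M$ large shows that $D$ is tight. Hence $U_t\varphi_N^2$ is tight. The remaining claims follow from (A.3) and part (a). □

**Proof of Theorem 1.** We use induction on $t$. Suppose $S_t\varphi_N$ or $B_t\varphi_N$ is tight. By Lemma A.3(c), $\Pi_t\varphi_N$ or $B_t\varphi_N$ is tight. We first show that both are tight, with

$$
\Pi_t\varphi_N=B_t\varphi_N-N^{-1/2}\sum_{s<t}P_s(\psi_s\gamma_s)^TB_s\gamma_s+o_P(1). \tag{A.5}
$$

For $t=1$, this holds because $\Pi_1=B_1$. For $t\ge2$, put

$$
\varphi_N'=Q_t\tau(\varphi_N),\qquad\chi_N=Q_t(\varphi_N^2\wedge1).
$$

The function $\sqrt N\tau(\varphi_N)$ is $\sqrt N\varphi_N$ clipped at $\pm\sqrt N$. It converges to $\psi$ in $L^1(P_t)$, so $\sqrt N\varphi_N'\to\psi_{t-1}$ in $L^1(P_{t-1})$.

By Lemma A.1, the integrals of $\varphi_N'$ and $\chi_N$ are tight under at least one of $S_{t-1}$ and $B_{t-1}$. The inductive hypothesis and Lemma A.2 show that they are tight under both, that $\Delta_{t-1}\chi_N=o_P(1)$, and that $\psi_s\in L^2(P_s)$ for $s<t$.

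By (P1), the conditional expected number of points of $|\Pi_t-B_t|$ with $|\varphi_N|>1$ is at most $\Delta_{t-1}\chi_N$. The conditional variance of $(\Pi_t-B_t)\tau(\varphi_N)$ equals $\Delta_{t-1}\chi_N$. Thus

$$
\Pi_t\varphi_N-B_t\varphi_N=\kappa_{t-1}^{-1}S_{t-1}\varphi_N'-B_{t-1}\varphi_N'+o_P(1).
$$

The right side is tight, and $\kappa_{t-1}\to1$. Applying (3) at time $t-1$ proves (A.5).

Lemmas A.1 and A.2(a) now show that $U_t\varphi_N^2$ is tight. By Lemma A.3(b), $\psi\in L^2(P_t)$. With $\beta=P_t(\psi\gamma_t)$ and $\varepsilon_N=\varphi_N-N^{-1/2}\beta^T\gamma_t$, that lemma gives

$$
S_t\varphi_N=U_t\varepsilon_N+o_P(1).
$$

Since $N^{-1/2}B_t\varphi_N$ converges both to zero and to $P_t\psi$, we have $P_t\psi=0$. Hence $\psi-\beta^T\gamma_t$ is orthogonal to $1$ and $\gamma_t$. Each $q_k/q_\alpha$ lies in their span, so Lemma A.3(a) gives $U_t\varepsilon_N=\Pi_t\varepsilon_N+o_P(1)$.

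Finally, $(\Pi_t-B_t)\gamma_t$ has conditional mean zero. Its conditional second moment is $\Delta_{t-1}Q_t|\gamma_t|^2$, which is $o_P(N)$ by Lemma A.2(a). Therefore

$$
S_t\varphi_N=\Pi_t\varphi_N-N^{-1/2}\beta^TB_t\gamma_t+o_P(1).
$$

Together with (A.5), this proves (3) and tightness of $S_t\varphi_N$. Every step applies equally along a subsequence. □

**Proof of Theorem 2.** Lemma A.2(b) gives consistency and

$$
N(\hat\mu_n-\mu_n)=S_nf_n/\kappa_n,\qquad\kappa_n\to1.
$$

Under (D3), $\sigma_n^2<\infty$ exactly when $f_t\in L^2(P_t)$ for every $t$.

(a) Suppose $\sigma_n^2<\infty$. Let $\beta_t=P_t(f_t\gamma_t)$, and let $G_t$ be the sum of $\gamma_t$ over generation $t$ of one family. The sums of $f_t$ over successive generations form a martingale ending at $Y$. Its increments after the first, and the variables $G_t$ for $t\ge2$, are compensated Poisson sums. Their orthogonality gives

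$$
EY^2=\sum_tP_tf_t^2,\qquad E(YG_t)=\beta_t,\qquad EGG^T=I, \tag{A.6}
$$

where $G$ stacks $G_1,\dots,G_n$. Thus $Y-\sum_t\beta_t^TG_t$ has mean zero and variance $\sigma_n^2$. Apply Theorem 1 with $\varphi_N=f_n/\sqrt N$, followed by the ordinary CLT for the families.

Conversely, if $\sqrt N(\hat\mu_n-\mu_n)$ is tight along a subsequence, Theorem 1 gives $f_t\in L^2(P_t)$ for every $t$.

(b) The number of families is $N+O_P(\sqrt N)$, and $Y$ is integrable with mean zero. By the law of large numbers,

$$
B_nf_n=Y_1+\dots+Y_N+o_P(\sqrt N).
$$

Suppose either sequence in (4) converges. Then $a_N/\sqrt N\to\infty$. Otherwise $S_nf_n/\sqrt N$ or $B_nf_n/\sqrt N$ would be tight along a subsequence, and Theorem 1 would give $\sigma_n^2<\infty$.

Theorem 1 therefore applies to $\varphi_N=f_n/a_N$ with $\psi=0$. It shows that the two sequences in (4) differ by $o_P(1)$. The remaining claims are the classical domain-of-attraction results for independent, identically distributed, integrable variables with mean zero (Feller 1971, sec. XVII.5). □

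**Proof of Corollary 1.** Put $a_N=N^{1/r}$ and $e(u)=e^{i\theta u}-1-i\theta u$. Define

$$
K_{t,N}(x_{0:t-1})=N\int e(f_t/a_N)\,q_\alpha\,dx_t.
$$

Integrate by parts against the two conditional tails. We have $|e'(u)|\le C_\theta(|u|\wedge1)$ and $\int_0^\infty(u\wedge1)u^{-r}du<\infty$. Dominated convergence shows that $K_{t,N}$ converges in $L^1(\tilde\pi_{t-1}^*)$ to the centered stable exponent $K_t$ with tail constants $c_t^\pm$.

For $t\ge2$, the conditional characteristic function of $(B_tf_t-B_{t-1}f_{t-1})/a_N$ is

$$
\exp\{N^{-1}B_{t-1}(\omega_{t-1}K_{t,N})\}.
$$

By Lemma A.2(b), it converges in probability to $\exp\{\int K_t\tilde\pi_{t-1}^*\}$. The characteristic function of $B_1f_1/a_N$ has the corresponding limit for $t=1$. These limits are deterministic, so successive conditioning gives their product as the limit for $B_nf_n/a_N$. Apply Theorem 1 with $\psi=0$. □

**Proof of Theorem 3.** Replacing $g/q_\alpha$ by $\gamma_t$ in the regressors does not change $R_N$. Put $b_N=\sqrt N$ if $\sigma_n^2<\infty$, and $b_N=a_N$ otherwise.

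Attach an independent random sign $\xi_i$ to each individual $i$ of generation 1, and let its descendants inherit it. This amounts to adding to $x_0$ a coordinate that the algorithm does not use. Let $\varphi_N$ be $f_n/b_N$ with $t=n$, or a coordinate of $\gamma_t/\sqrt N$. Let $V_i^S$ and $V_i^B$ be the contributions of founder $i$ to $S_t\varphi_N$ and $B_t\varphi_N$. A founder absent from a system contributes zero to it.

The sum $B_t\varphi_N$ is tight, by the proof of Theorem 2 or by its bounded second moment. Lemma A.1, applied to the Poisson process of families, shows that $\sum_i(V_i^B)^2$ is tight. Hence $B_t(\xi\varphi_N)$ is tight. Apply Theorem 1 to $\xi\varphi_N$. All coefficients in (3) vanish because the sign is independent and centered. Thus

$$
\sum_i\xi_i(V_i^S-V_i^B)=o_P(1).
$$

Conditioning on everything except the signs and arguing as in (A.4) gives

$$
\sum_i(V_i^S-V_i^B)^2=o_P(1). \tag{A.7}
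$$

Let $\Omega_i$ be the contribution of founder $i$ to $S_n\omega_n$. By Lemma A.2(a), these contributions differ from their branching counterparts by $o_P(N)$ in total absolute value. The counterparts are independent and integrable, so their maximum is $o_P(N)$ and their sum is $O_P(N)$. It follows that $\sum_i\Omega_i^2=o_P(N^2)$.

For $\varphi_N=f_n/b_N$,

$$
\hat Y_i=\kappa_n^{-1}\{b_NV_i^S-(\hat\mu_n-\mu_n)\Omega_i\},\qquad
\hat\mu_n-\mu_n=O_P(b_N/N).
$$

Write $Y_i$ and $G_i$ for the totals of branching family $i$, and let $\hat G_i$ stack $\hat G_{i1},\dots,\hat G_{in}$. From (A.7),

$$
\sum_i(\hat Y_i-Y_i)^2=o_P(b_N^2),\qquad\sum_i|\hat G_i-G_i|^2=o_P(N).
$$

The identity $EGG^T=I$ needs only (D3), so $N^{-1}\sum_iG_iG_i^T\to I$. Therefore

$$
R_N=\sum_iY_i^2-\Big|N^{-1/2}\sum_iY_iG_i\Big|^2+o_P(b_N^2). \tag{A.8}
$$

If $\sigma_n^2<\infty$, then (A.6) and (A.8) give $R_N/N\to\sigma_n^2$. This proves both claims when $\sigma_n^2>0$. If $\sigma_n^2=0$, then $f_n=\beta_n^T\gamma_n$, so $\hat\mu_n=\mu_n$ with probability tending to one and no nondegenerate limit exists.

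Finally, suppose $\sigma_n^2=\infty$ and the normalized error converges to $N(0,1)$. Then $B_nf_n/a_N\Rightarrow N(0,1)$. The normal convergence criterion gives, for every $\epsilon>0$,

$$
NP(|Y|>\epsilon a_N)\to0,\qquad
Na_N^{-2}E(Y^2\mathbf 1_{\{|Y|\le\epsilon a_N\}})\to1.
$$

Chebyshev's inequality for the truncated squares, followed by $\epsilon\to0$, gives $\sum_iY_i^2/a_N^2\to1$. Also,

$$
\Big|N^{-1/2}\sum_iY_iG_i\Big|
\le\frac L{\sqrt N}\sum_i|Y_i|
+\Big(\frac1N\sum_i|G_i|^2\mathbf 1_{\{|G_i|>L\}}\Big)^{1/2}\Big(\sum_iY_i^2\Big)^{1/2}.
$$

The first term is $O_P(L\sqrt N)=o_P(a_N)$. Letting $L\to\infty$ shows that the left side is $o_P(a_N)$. Equation (A.8) now gives $R_N/a_N^2\to1$. □
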